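\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathds{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\eQ}{\epsilon_{\mathrm{Q}}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}

\begin{document}

\title[Non-Orthogonal Codewords Lower the Error Pre-Factor]{Non-Orthogonal Codewords Lower the Error Pre-Factor of the Qubit Depolarizing Channel above the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, at every fixed rate strictly between the critical rate and the capacity, the qubit depolarizing channel has codes whose average error probability is below that of every classical code by a constant factor, at all large blocklengths.
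Product codewords with non-orthogonal letters in a single position suffice.
As the rate decreases to the critical rate, the asymptotic ratio of the two optimal errors is at most an explicit constant, which tends to $1/2$ at low noise.
Conversely, entangled codewords gain no more than a constant factor in this range of rates.
Thus the polynomial order of the refined sphere-packing bound extends to this covariant channel, while the optimal classical constant does not.
The proofs rest on the local structure of optimal binary codes and on a sharp bound for discriminating two non-commuting states.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

At a fixed rate $R$ below the capacity $C$, the optimal error probability of a memoryless channel vanishes exponentially in the blocklength $n$.
Above the critical rate $\Rcr$, the exponent is the sphere-packing exponent $\Esp(R)$ \cite{SGB67}.
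For the binary symmetric channel (BSC), Elias \cite{Eli55} also found the order of the pre-factor: the optimal error is within constant factors of
\begin{equation}\label{eq:order}
n^{-\frac12(1+|\Esp'(R)|)}\,\mathrm{e}^{-n\Esp(R)} .
\end{equation}
Altu\u{g} and Wagner \cite{AW19} determined the order for all symmetric classical channels, and Honda \cite{Hon15} computed the exact asymptotics of random codes.

For classical-quantum (c-q) channels, the sphere-packing bound is due to Dalai \cite{Dal13}, and its exponent is now known to be achievable above the critical rate \cite{Ren22,Ren25,LY25,CL25}.
Cheng, Hsieh and Tomamichel \cite{CHT17,CHT19} proved a lower bound of the order \eqref{eq:order} for symmetric c-q channels.
They conjectured that it is optimal, because it agrees with the exact classical results.
They also asked whether it extends to covariant quantum channels, where codewords may be entangled.

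The basic example of such a channel is the qubit depolarizing channel.
It becomes a BSC when the inputs are restricted to one orthonormal basis, and the known asymptotic results say that this restriction costs little.
It changes neither the capacity \cite{Kin03} nor the strong converse property \cite{KW09}.
Song, Wang, Tomamichel and Fang \cite{SWTF26} recently showed that, at a fixed error probability, it costs at most $O(1)$ bits.
These results leave open whether classical codes are asymptotically optimal.
Non-orthogonal inputs are known to help on other channels.
They can be needed to reach the Holevo capacity \cite{Fuc97}.
Closest to our work, Wilde \cite{Wil26} gave a four-message product code for the erasure channel, with three classical letters and one non-orthogonal letter, that outperforms every classical code.

In this work, we show that classical codes are not asymptotically optimal for the depolarizing channel at any rate in $(\Rcr,C)$.
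Non-orthogonal product codewords reduce the optimal average error by a constant factor at all large blocklengths.
Near the critical rate, we give an explicit factor, which approaches two at low noise.
We also prove the lower bound of order \eqref{eq:order} for entangled codewords, so a constant factor is all that can be gained in this range.
Our codes use symmetric c-q channels in the sense of \cite{CHT17} that have the same sphere-packing bound as the BSC.
Hence they limit how far that bound can be sharpened.

The main difficulty is that the comparison is with \emph{optimal} binary codes, which are unknown.
We prove that any such code has many decoding ties of a particular kind.
A small rotation of one letter resolves these ties to first order in the angle, at a cost of second order.

Section~\ref{sec:main} sets the notation and states the results.
Section~\ref{sec:prop} establishes the properties of optimal binary codes that we need, and Section~\ref{sec:proof} proves the theorems.
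Section~\ref{sec:disc} discusses what remains open.

\section{Notation and Main Results}\label{sec:main}

\subsection{Notation}

Logarithms are natural, and $X,Y,Z$ are the Pauli matrices.
Fix $p\in(0,1/2)$ and consider the qubit depolarizing channel
\[
\cD(\rho):=(1-2p)\rho+p\Tr[\rho]\,\Id .
\]
A code of length $n$ and rate $R$ consists of $M:=\lceil \mathrm{e}^{nR}\rceil$ input states on $n$ qubits and a POVM on the output of $\cD^{\otimes n}$.
Let $\eQ(n,R)$ be the smallest average error probability of such a code.
For $q\ge2$, the pure inputs on a regular $q$-gon in the Bloch sphere define the c-q channel
\begin{equation}\label{eq:Wq}
W_x:=\tfrac12\Big(\Id+(1-2p)\big(\cos\tfrac{2\pi x}{q}\,Z+\sin\tfrac{2\pi x}{q}\,X\big)\Big),\qquad x\in\mathbb{Z}_q .
\end{equation}
It is symmetric, since $W_x=V^xW_0V^{-x}$ with $V=\mathrm{e}^{\mathrm{i}\pi(\Id-Y)/q}$ and $V^q=\Id$.
Let $\epsilon_q(n,R)$ be its optimal average error probability.
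Then $\eQ\le\epsilon_q$, and $\epsilon_2$ is the optimal error of the BSC with crossover probability $p$.
We call the codes with $q=2$ \emph{classical}.
For even $q$, the channel \eqref{eq:Wq} contains the two classical letters.

All these channels have capacity $C=\log2-H(p)$, where $H$ is the binary entropy.
For $R\in(0,C)$, define $\omega\in(p,1/2)$ by $R=\log 2-H(\omega)$, and define $\beta$, $L$ and $s$ by
\[
\beta:=\frac{1-\omega}{\omega},\qquad L:=\frac{1-p}{p}=\beta^{1+s}.
\]
For every $q$, we have $\Esp(R)=\omega\log\frac{\omega}{p}+(1-\omega)\log\frac{1-\omega}{1-p}$ and $|\Esp'(R)|=s$.
The critical rate corresponds to $s=1$.
Thus $R>\Rcr$ if and only if
\[
\tau:=1-L/\beta^2>0 .
\]
The symbol $o(1)$ refers to $n\to\infty$ with all other parameters fixed.
The symbol $o_\tau(1)$ denotes a function of $p$ and $R$ that vanishes as $R\downarrow\Rcr$.

Let $w_r:=(1-p)^nL^{-r}$, and let $r_0$ be the least $r$ with $M\binom nr\ge2^n$.
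Put
\[
\mu_j:=M2^{-n}\binom{n}{r_0+j},\qquad \lambda_j:=\sum_{i\le j}\mu_i,\qquad \Delta:=\frac{2^nw_{r_0}}{M}.
\]
Stirling's formula gives $r_0=\omega n+\frac{\log n}{2\log\beta}+O(1)$, so
\begin{equation}\label{eq:Delta}
\Delta=\Theta\big(n^{-(1+s)/2}\mathrm{e}^{-n\Esp(R)}\big).
\end{equation}
We have $1\le\mu_0\le\beta+o(1)$.
By log-concavity of the binomial coefficients, $\mu_j\le\mu_0\beta_n^j$ for all $j\in\mathbb{Z}$, where $\beta_n:=\mu_1/\mu_0\to\beta$.
Consequently, for fixed $j$,
\begin{equation}\label{eq:lambda}
\mu_j=\mu_0\beta^j+o(1),\qquad \lambda_j=\frac{\mu_0\beta^j}{1-1/\beta}+o(1),\qquad \lambda_{-\lfloor\sqrt n\rfloor}=o(1).
\end{equation}
Finally, for positive semi-definite operators $\sA,\sB$, we write
\[
\err(\sA,\sB):=\min_{0\le\Pi\le\Id}\big\{\Tr[\sA(\Id-\Pi)]+\Tr[\sB\Pi]\big\}\le\min\{\Tr\sA,\Tr\sB\}.
\]

\subsection{Main Results}

\begin{theo}[Classical Codes Are Suboptimal]\label{theo:gain}
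For every $p\in(0,1/2)$ and $R\in(\Rcr,C)$, there is a $q_0$ such that for every even $q\ge q_0$,
\[
\limsup_{n\to\infty}\frac{\eQ(n,R)}{\epsilon_2(n,R)}\le\limsup_{n\to\infty}\frac{\epsilon_q(n,R)}{\epsilon_2(n,R)}<1 .
\]
A constant-factor gain is achieved by codes that are classical in all positions but one.
\end{theo}

\begin{theo}[Explicit Gain near the Critical Rate]\label{theo:kappa}
For every $p\in(0,1/2)$ and every even $q\ge4$,
\[
\limsup_{R\downarrow\Rcr}\ \limsup_{n\to\infty}\frac{\epsilon_q(n,R)}{\epsilon_2(n,R)}\le
\kappa(p):=\frac{\sqrt L-1}{\sqrt L+1}\sum_{i\in\mathbb{Z}}\frac{1}{L^{i/2}+L^{-i/2}} .
\]
\end{theo}

Since $\sum_iL^{-|i|/2}=(\sqrt L+1)/(\sqrt L-1)$, we have $\kappa(p)<1$.
Moreover, $\kappa(p)\to\pi/4$ as $p\to1/2$, and $\kappa(p)\to1/2$ as $p\to0$.
For example, $\kappa(0.1)\approx0.715$ and $\kappa(0.01)\approx0.590$.

\begin{theo}[Sphere-Packing Bound for Entangled Codewords]\label{theo:conv}
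For every $p\in(0,1/2)$ and $R\in(0,C)$, there is a $c>0$ such that for all large $n$,
\[
\eQ(n,R)\ge c\,n^{-\frac12(1+|\Esp'(R)|)}\,\mathrm{e}^{-n\Esp(R)} .
\]
In particular, $\liminf_{n}\eQ(n,R)/\epsilon_2(n,R)>0$ for $R\in(\Rcr,C)$.
\end{theo}

Theorem~\ref{theo:conv} is a fixed-rate counterpart of the result of \cite{SWTF26}, and it builds on their ordering of shifted log-determinants.
Theorems~\ref{theo:gain} and~\ref{theo:kappa} are the main contribution.

\section{Properties of Optimal Classical Codes}\label{sec:prop}

In this section, $R\in(\Rcr,C)$.
We start with an upper bound, which serves for both classical and non-classical codes.
For $k\ge0$, let $\rho,\rho'$ be the outputs of $k$ uses of the channel \eqref{eq:Wq} for two independent, uniformly random words in $\mathbb{Z}_q^k$.
Define
\begin{equation}\label{eq:Gk}
G_k:=\sum_{i\in\mathbb{Z}}\E\,\err\big(L^{-i/2}\rho,\,L^{i/2}\rho'\big),\qquad\text{so that}\qquad G_k\le G_0=\frac{\sqrt L+1}{\sqrt L-1}.
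\end{equation}

\begin{lemm}[Random Coding]\label{lemm:rc}
For even $q\ge2$ and fixed $k\ge0$,
\[
\frac{\epsilon_q(n,R)}{\Delta}\le\frac{\mu_0^2}{2\tau}\Big(\frac{2(1-\omega)^2}{1-p}\Big)^kG_k+C_k+o(1),
\]
where $C_k=C_k(p,R)$ is finite and stays bounded as $R\downarrow\Rcr$.
\end{lemm}

\begin{proof}
Draw all letters independently.
The first $n-k$ letters of each codeword (its prefix) are uniform classical letters, and the last $k$ are uniform in $\mathbb{Z}_q$.
The decoder measures $Z$ on the first $n-k$ qubits and obtains a word $v$.
It keeps two messages whose prefixes are nearest to $v$, breaking ties by the message index.
It then decides between them by the optimal test on the last $k$ qubits.

A prefix at distance $r_0+j$ from $v$ has likelihood $w_{r_0}(1-p)^{-k}L^{-j}$.
The expected number $\mu_j'$ of such prefixes satisfies $\mu_j'\le\mu_0'(\beta_n')^j$ for all $j$, where $\beta_n'\to\beta$ and $\mu_0'=(2-2\omega)^k\mu_0+o(1)$.
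Let $N_j'$ count the prefixes within distance $r_0+j$.
Summing over $v$, the expected error is at most $\Delta(2-2p)^{-k}$ times
\[
\sum_{j}L^{-j}\,\E(N_j'-2)_+\;+\;1\;+\;\frac12\sum_{j,j'\le0}\mu_j'\mu_{j'}'\,\E\,\err\big(L^{-j}\rho,L^{-j'}\rho'\big).
\]
The first term bounds the contribution of the discarded messages.
The second bounds the error of the test when a kept prefix is farther than $r_0$ from $v$.
The third bounds it otherwise, by a sum over all pairs.

Since $(N-2)_+\le\min\{N,\binom N3\}$, we have $\E(N_j'-2)_+\le\min\{\E N_j',(\E N_j')^3\}$.
Because $\beta<L<\beta^3$, the first term is bounded, uniformly for $R$ near $\Rcr$.
In the third term, put $i=j-j'$ and use
\[
\err(L^{-j}\rho,L^{-j'}\rho')=L^{-(j+j')/2}\err(L^{-i/2}\rho,L^{i/2}\rho').
\]
For fixed $i$, the sum $j+j'$ runs over $-|i|,-|i|-2,\dots$, and $\sum(\beta_n'/\sqrt L)^{j+j'}\le1/\tau+o(1)$.
This gives the claim.
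\end{proof}

Now fix an optimal classical code for every $n$.
Codewords are counted with multiplicity, and $d$ denotes the Hamming distance.
Let $y$ be uniform on $\{0,1\}^n$.
The \emph{level} of a codeword $x$ is $d(x,y)-r_0$, and we write $D_x:=\{i:x_i\ne y_i\}$.
Let $\cL_j(y)$ be the list of codewords of level at most $j$.
Its size $N_j$ has mean $\lambda_j$.
Put $e_j:=\E(N_j-1)_+$.

A maximum-likelihood decoder loses, at each $y$, the likelihoods of all codewords except one nearest codeword.
Writing $w_d=\sum_{r\ge d}(w_r-w_{r+1})$, we obtain
\begin{equation}\label{eq:layers}
\epsilon_2(n,R)=\Delta\,(1-1/L)\sum_{j\in\mathbb{Z}}L^{-j}e_j .
\end{equation}
By Lemma~\ref{lemm:rc} with $k=0$, there is an $A=A(p,R)$ such that, for large $n$,
\begin{equation}\label{eq:A}
\epsilon_2(n,R)\le A\Delta\qquad\text{and}\qquad e_j\le AL^j\quad\text{for all }j.
\end{equation}
Moreover, $A=O(1/\tau)$ as $R\downarrow\Rcr$.
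For three words, let $S(x,x';z):=\{i:x_i=x_i'\ne z_i\}$.
We set
\[
\delta_R:=\frac{2(\omega-p)}{1-2p}\in(0,2\omega),\qquad c_0:=\tfrac14L^{-6}.
\]

\begin{lemm}[Typical Lists]\label{lemm:lists}
Fix integers $K\ge0$ and $t\ge1$, and reals $\delta\in(0,\delta_R)$ and $\gamma>0$.
\begin{itemize}
\item[\textnormal{(i)}] $\E\big[N_K\mathbf{1}\{N_K>2p^{-t}\}\big]\le4AL^K\beta^{-st}+o(1)$.
\item[\textnormal{(ii)}] With probability $1-o(1)$, any two members of $\cL_K(y)$ are at distance at least $\delta n$.
\item[\textnormal{(iii)}] With probability $1-o(1)$, all $x,x',z\in\cL_K(y)$ with $|S(x,x';z)|\ge\gamma n$ satisfy
\[
|(D_x\cap D_{x'})\setminus D_z|\ge c_0\gamma n .
\]
\end{itemize}
\end{lemm}
\noindent The proof is given in Appendix~\ref{app:lists}.

Two codewords can tie only if their distance is even.
A tie can also be hidden by a third codeword that lies between them.
The next lemma avoids both obstructions.

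\begin{lemm}[Unobstructed Pairs]\label{lemm:pair}
For every $\delta\in(0,1)$ there is an $N_*\ge3$ with the following property.
Every set $F\subset\{0,1\}^n$ of at least $N_*$ words at mutual distances at least $\delta n$ contains distinct $x,x'$ such that $d(x,x')$ is even and
\[
|S(x,x';z)|\ge\delta^2n/32\qquad\text{for all }z\in F\setminus\{x,x'\}.
\]
\end{lemm}
\noindent The proof is given in Appendix~\ref{app:pair}.

\begin{lemm}[Ties]\label{lemm:ties}
There are $K$ and $c_1>0$, depending only on $p$ and $R$, such that the following holds for large $n$.
At least $c_12^n$ words $y$ have exactly two nearest codewords $x,x'$, and these have level at most $K$ and satisfy $|D_x\cap D_{x'}|\ge c_1n$.
\end{lemm}

\begin{proof}
Take $\delta=\delta_R/2$, $\gamma=\delta^2/32$, and $N_*$ from Lemma~\ref{lemm:pair}.
Choose $K$ with $\lambda_K\ge4N_*$ for large $n$.
By Lemma~\ref{lemm:lists}(i), there is a constant $N^*$ with $\E[N_K\mathbf{1}\{N_K>N^*\}]\le N_*$.
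Hence $\Pr\{N_*\le N_K\le N^*\}\ge2N_*/N^*$.
Choose $J\ge1$ with $\lambda_{-J}\le N_*/(2N^*)$.
For large $n$, a fraction at least $N_*/N^*$ of the words $y$ then satisfy $N_*\le N_K\le N^*$, $N_{-J}=0$, and the conclusions of Lemma~\ref{lemm:lists}(ii) and (iii).

Fix such a $y$.
Take $x,x'\in\cL_K(y)$ from Lemma~\ref{lemm:pair}, labelled so that $d(x',y)-d(x,y)=2g\ge0$.
The levels in the list differ by less than $b:=K+J$.
Flip the following distinct positions of $y$:
\begin{itemize}
\item any $g$ positions in $D_{x'}\setminus D_x$, a set of size at least $\delta n/2$;
\item for each other $z\in\cL_K(y)$, any $b$ positions in $(D_x\cap D_{x'})\setminus D_z$, a set of size at least $c_0\gamma n$.
\end{itemize}
Every flip moves the word towards $x'$, so no codeword gains on $x'$.
Relative to $x'$, the codeword $x$ loses exactly $2g$, and each other $z$ in the list loses at least $2b$.
Thus $x$ and $x'$ are exactly the nearest codewords of the resulting word $y'$, and their level is at most $K$.
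Since the list has a third member, both differ from $y'$ in at least $c_0\gamma n-bN^*$ common positions.

The number $t$ of flips is at most $bN^*$.
There are at least $c^t\binom nt$ admissible sets of flips, where $c:=\frac12\min\{\delta/2,c_0\gamma\}$.
Let $y$ spread a unit mass evenly over the resulting words.
Each $y'$ receives mass at most $\sum_{t\le bN^*}c^{-t}$, which is a constant.
The lemma follows.
\end{proof}

Near the critical rate, a similar argument shows that the case $k=0$ of Lemma~\ref{lemm:rc} is tight.

\begin{lemm}[The Classical Constant]\label{lemm:classical}
As $R\downarrow\Rcr$,
\[
\liminf_{n\to\infty}\frac{2\tau\,\epsilon_2(n,R)}{\mu_0^2\,\Delta}\ge G_0-o_\tau(1).
\]
\end{lemm}

\begin{proof}
At $R=\Rcr$ we have $\delta_R=2\omega(1-\omega)>\omega$.
So there is a $\gamma=\gamma(p)>0$ such that $\delta:=\omega+2\gamma<\delta_R$ for small $\tau$.
Put $K:=\lceil\log^2\tau\rceil$ and $N^*:=2p^{-K^2}$.
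Call $y$ \emph{regular} if $N_K\le N^*$, $N_{-K^3}=0$, and the conclusions of Lemma~\ref{lemm:lists}(ii) and (iii) hold.
Let $N:=N_K\mathbf{1}\{y\text{ is regular}\}$.

For small $\tau$ and large $n$, Lemma~\ref{lemm:lists}(i) with $t=K^2$ gives $\E[N_K\mathbf{1}\{N_K>N^*\}]\le1$, because $A=O(1/\tau)$.
The other conditions fail with probability at most $\lambda_{-K^3}+o(1)\le1/N^*$.
Hence
\begin{equation}\label{eq:EN}
\lambda_K-2\le\E N\le\lambda_K .
\end{equation}

Fix an integer $t\in[\tau^{-1/2},\tau^{-2}]$, a regular $y$, and two members $x,x'$ of $\cL_K(y)$.
Every other member $z$ satisfies
\[
|S(x,x';z)|=\tfrac12\big(d(x,z)+d(x',z)-d(x,x')\big)\ge(\delta-\omega-o(1))n\ge\gamma n ,
\]
so $|(D_x\cap D_{x'})\setminus D_z|\ge c_0\gamma n$.
Flip a $t$-subset $T$ of $D_x\cap D_{x'}$ to obtain $y'$.
If $|T\setminus D_z|\ge K^3$ for all these $z$, then $\cL_{K-t}(y')=\{x,x'\}$.
By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, this condition fails for a fraction at most $N^*\exp\{-(c_0\gamma)^2t/2\}=o_\tau(1)$ of the sets $T$.

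Conversely, a word $y'$ with $N_{K-t}(y')=2$ determines the pair.
The set $T$ must lie among the $n-|D_x\cup D_{x'}|+t$ positions where $y'$ agrees with both codewords.
With $u_{xx'}:=|D_x\cap D_{x'}|/n$, we have
\[
\binom{|D_x\cap D_{x'}|}{t}\Big/\binom{n-|D_x\cup D_{x'}|+t}{t}=\psi(u_{xx'})+o(1),\qquad\psi(u):=\Big(\frac{u}{1-2\omega+u}\Big)^t .
\]
Double counting therefore gives
\begin{equation}\label{eq:double}
e_{K-t}\ge\Pr\{N_{K-t}=2\}\ge\frac{1-o_\tau(1)}{2}\,\E\sum_{x\ne x'}\psi(u_{xx'})-o(1).
\end{equation}
Here the sum is over ordered pairs in $\cL_K(y)$, and it is empty if $y$ is not regular.

We bound the sum by the argument of the Johnson bound \cite{Joh62}.
By Cauchy--Schwarz, $\sum_{x,x'}|D_x\cap D_{x'}|\ge(\sum_x|D_x|)^2/n$.
Hence $\sum_{x\ne x'}(u_{xx'}-\omega^2)\ge-N\omega$ for large $n$.
The function $\psi$ is convex on $[0,1]$ once $(t-1)(1-2\omega)\ge2$.
It satisfies $\psi(\omega^2)=\beta^{-2t}$ and $0\le\psi'(\omega^2)\le t\beta^{-2t}/\omega^2$.
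Its tangent at $\omega^2$ yields
\[
\sum_{x\ne x'}\psi(u_{xx'})\ge\beta^{-2t}\big(N^2-(1+t/\omega)N\big).
\]
Now use \eqref{eq:EN} and \eqref{eq:lambda}.
Since $\beta^K$ grows faster than every power of $1/\tau$, \eqref{eq:double} becomes
\[
e_{K-t}\ge\frac{1-o_\tau(1)}{2}\cdot\frac{\mu_0^2\,\beta^{2(K-t)}}{(1-1/\beta)^2}-o(1),
\]
with the same $o_\tau(1)$ for all $t$ in the range.
Insert this in \eqref{eq:layers}.
The sum of $(L/\beta^2)^{t-K}=(1-\tau)^{t-K}$ over the range is at least $(1-o_\tau(1))/\tau$.
Finally, $(1-1/L)/(1-1/\beta)^2\to G_0$ as $\beta\to\sqrt L$.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{theo:gain}}

Let $x(1),\dots,x(M)$ be an optimal classical code.
By Lemma~\ref{lemm:ties} and averaging, some position, say the last, lies in $D_x\cap D_{x'}$ for at least $c_1^22^n$ of the words $y$ in that lemma.
Call the length-$(n-1)$ prefixes $v$ of these words \emph{special}.

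Let $m,m'$ be the two nearest messages of such a word $y$.
Their codewords have the same last letter, and it differs from that of $y$.
So $m,m'$ are also exactly the nearest messages of the other extension of $v$.
In particular, distinct words $y$ give distinct special prefixes.
We may also fix a maximum-likelihood decoder that outputs $m$ on both extensions of $v$.
The prefix $v$ has the same likelihood $a(v)\ge w_{r_0+K}$ under $m$ and $m'$.

Let $q\ge4$ be even and $\theta:=2\pi/q$.
Draw independent uniform signs $\xi_1,\dots,\xi_M$.
For each message $l$, replace the last letter by the pure state at angle $\pi x_n(l)+\xi_l\theta$ in the $ZX$-plane.
This is a letter of \eqref{eq:Wq}.

Suppose first that the receiver measures $Z$ everywhere and applies the old decoder.
The crossover probability in the last position becomes $p+(1-2p)\sin^2(\theta/2)$.
Every transition probability grows by a factor of at most $1+\theta^2/(4p)$, and so does the error probability.
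A special prefix contributes exactly $a(v)/M$ to the success probability.

Now change the decoder only when $v$ is special and $\xi_m\ne\xi_{m'}$.
In this case the two states of the last qubit have $X$-expectations $\pm(1-2p)\sin\theta$.
The receiver measures $X$ and outputs $m$ or $m'$ accordingly.
The contribution of $v$ rises to $a(v)(1+(1-2p)\sin\theta)/M$.

Each special prefix has $\xi_m\ne\xi_{m'}$ with probability $1/2$.
Averaging over the signs, we get
\[
\epsilon_q(n,R)\le\Big(1+\frac{\theta^2}{4p}\Big)\epsilon_2(n,R)-\frac{c_1^2}{2}L^{-K}(1-2p)\,\Delta\sin\theta .
\]
By \eqref{eq:A}, it follows that for large $n$,
\[
\frac{\epsilon_q(n,R)}{\epsilon_2(n,R)}\le1+\frac{\theta^2}{4p}-\frac{c_1^2(1-2p)}{2AL^K}\sin\theta .
\]
The constants $c_1,A,K$ do not depend on $q$ or $n$.
Hence the right-hand side is less than one for all large $q$. \qed

\subsection{Proof of Theorem~\ref{theo:kappa}}

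For commuting states, $\err$ is a sum of minima $\min\{a,b\}$ of eigenvalues.
For long random words in non-commuting letters, each minimum is replaced by $ab/(a+b)$.
The next lemma makes this precise.

\begin{lemm}[Non-Commuting Letters]\label{lemm:harmonic}
Let $q\ge3$ and $\zeta:=\frac12(\sqrt p+\sqrt{1-p})^2$.
Then
\[
\limsup_{k\to\infty}\zeta^{-k}G_k\le\sum_{i\in\mathbb{Z}}\frac1{L^{i/2}+L^{-i/2}} .
\]
\end{lemm}
\noindent The proof is given in Appendix~\ref{app:harmonic}.

As $R\downarrow\Rcr$, we have $\beta\to\sqrt L$, and hence $2(1-\omega)^2/(1-p)\to1/\zeta$.
Divide the bound of Lemma~\ref{lemm:rc} by that of Lemma~\ref{lemm:classical}.
Since $\mu_0\ge1$ and $\tau C_k\to0$, we obtain, for every fixed $k$,
\[
\limsup_{R\downarrow\Rcr}\ \limsup_{n\to\infty}\frac{\epsilon_q(n,R)}{\epsilon_2(n,R)}\le\frac{\zeta^{-k}G_k}{G_0}.
\]
Let $k\to\infty$ and apply Lemma~\ref{lemm:harmonic}. \qed

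\subsection{Proof of Theorem~\ref{theo:conv}}

Here $R\in(0,C)$.
We need two facts about an arbitrary output state $\rho$ of $\cD^{\otimes n}$.
The first is the ordering of shifted log-determinants due to \cite{SWTF26}.
We include a proof for qubits in Appendix~\ref{app:det}.

\begin{lemm}[Determinant Inequality]\label{lemm:det}
For every $t>0$, we have $\Tr\log(\Id+\rho/t)\ge\sum_{r=0}^n\binom nr\log(1+w_r/t)$.
\end{lemm}

The second fact compares the logarithm with a bounded function at the cost of a constant factor.
Its proof, in Appendix~\ref{app:trunc}, bounds the second moment of the logarithm.
An estimate of this type is also used in \cite{SWTF26}.

\begin{lemm}[Truncation]\label{lemm:trunc}
There is a $B=B(p,R)$ such that the following holds for large $n$.
If $t\ge p^n$ and $T:=\Tr\min\{\rho/t,1\}\le2^{n+1}/M$, then $\Tr\log(\Id+\rho/t)\le BT$.
\end{lemm}

Fix $j$ with $\beta^j\log2>4B$, and let $t:=w_{r_0+j}$.
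For large $n$, the term $r=r_0+j$ in Lemma~\ref{lemm:det} equals $2^n\mu_j\log2/M>B\,2^{n+1}/M$.
By Lemma~\ref{lemm:trunc}, every output state must therefore have $T>2^{n+1}/M$.

For $0\le\Pi\le\Id$, we have $\Tr[\rho(\Id-\Pi)]+t\Tr\Pi\ge tT$.
Apply this to the output state and the POVM element of each message, and average over the messages.
This gives
\[
\eQ(n,R)\ge\frac{t\,2^{n+1}}{M}-\frac{t\,2^n}{M}=L^{-j}\Delta .
\]
The theorem follows from \eqref{eq:Delta} and \eqref{eq:A}. \qed

\section{Discussion}\label{sec:disc}

For the channels \eqref{eq:Wq}, the optimal auxiliary output state in \cite{CHT17} is $\Id/2$, and all codewords have the same output spectrum.
The hypothesis test behind the refined sphere-packing bound is therefore the same for every $q$, at every blocklength.
Theorem~\ref{theo:gain} shows that the optimal errors nevertheless differ by a constant factor at every rate in $(\Rcr,C)$.
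So no formula that depends only on this test can give the exact average error for all symmetric c-q channels.
By Theorem~\ref{theo:kappa}, near the critical rate and at low noise, a lower bound of this kind misses the optimal error of the BSC by a factor of at least almost two.

Several questions remain.
First, we have not proved a converse matching Theorem~\ref{theo:kappa}, even for product codewords.
Second, the gain in Theorem~\ref{theo:gain} is not explicit, because Lemma~\ref{lemm:pair} needs a very large $N_*$.
Third, our argument uses $0<s<1$.
It does not cover rates at or below $\Rcr$.
Nor does it cover a fixed error probability, where the question is whether the $O(1)$ bits allowed by \cite{SWTF26} can be replaced by $o(1)$.

\appendix

\section{A Sharp Bound for Binary Discrimination}\label{app:harmonic}

We prove Lemma~\ref{lemm:harmonic}.
The harmonic mean of eigenvalues approximates $\err$ within a factor of two in general \cite{CL26}, and it is asymptotically exact for tensor powers of non-commuting faithful states \cite{NBH26}.
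We need an averaged version for random product states.
We derive it from the quadratically weighted measurement; see Tyson \cite{Tys09}.

Let $\sA,\sB>0$ and $\Omega:=(\sA^2+\sB^2)^{1/2}$.
Use the POVM $\{\Omega^{-1}\sA^2\Omega^{-1},\Omega^{-1}\sB^2\Omega^{-1}\}$.
Expanding $\|\sA\Omega^{-1}\sA^{1/2}-\sA^{1/2}\|_2^2\ge0$ gives
\[
\Tr[\sA\,\Omega^{-1}\sA^2\Omega^{-1}]\ge2\Tr[\sA^2\Omega^{-1}]-\Tr\sA ,
\]
and likewise for $\sB$.
Thus $\err(\sA,\sB)\le2(\Tr\sA+\Tr\sB-\Tr\Omega)$.

Let $f_t(a):=a^2/(a^2+t^2)$.
We have $\int_0^\infty\log(1+a^2/t^2)\,\mathrm{d}t=\pi a$ and
\[
\Id+\Omega^2/t^2=(\Id+\sA^2/t^2)\big(\Id-f_t(\sA)f_t(\sB)\big)(\Id+\sB^2/t^2).
\]
Therefore
\[
\err(\sA,\sB)\le-\frac2\pi\int_0^\infty\log\det\big(\Id-f_t(\sA)f_t(\sB)\big)\,\mathrm{d}t .
\]
Suppose that $\sA\le\Id$.
Then the eigenvalues $x$ of $f_t(\sA)f_t(\sB)$ lie in $[0,1/(1+t^2)]$.
They satisfy $-\log(1-x)\le x+x^2\ell(t)$, where $\ell(t):=1+\log(1+t^{-2})$.
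Moreover, $\frac2\pi\int_0^\infty f_t(a)f_t(b)\,\mathrm{d}t=ab/(a+b)$.
With the spectral decompositions $\sA=\sum_ua_uP_u$ and $\sB=\sum_vb_vQ_v$, we obtain
\begin{equation}\label{eq:harm}
\err(\sA,\sB)\le\sum_{u,v}\frac{a_ub_v}{a_u+b_v}\Tr[P_uQ_v]+\frac2\pi\int_0^\infty\ell(t)\Tr\big[(f_t(\sA)f_t(\sB))^2\big]\,\mathrm{d}t .
\end{equation}
By symmetry, \eqref{eq:harm} also holds if $\sB\le\Id$.
So it applies to $\sA=L^{-i/2}\rho$ and $\sB=L^{i/2}\rho'$ for every $i\in\mathbb{Z}$.

Consider the first term.
The eigenvalues of $\rho$ are $\pi_u=p^u(1-p)^{k-u}$, and $\E P_u=2^{-k}\binom ku\Id$.
The same holds for $\rho'$.
After taking expectations and summing over $i$, the first term equals
\[
2^{-k}\sum_{u,v}\binom ku\binom kv\sqrt{\pi_u\pi_v}\sum_{i\in\mathbb{Z}}\frac1{L^{(i+u-v)/2}+L^{-(i+u-v)/2}}=\zeta^k\sum_{i\in\mathbb{Z}}\frac1{L^{i/2}+L^{-i/2}} .
\]

It remains to show that the second term contributes a vanishing fraction of $\zeta^k$.
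By symmetry, we may assume $i\ge0$.
For independent uniform letters $x,x'$, let $\chi(\alpha,\alpha'):=\E\Tr[(W_x^\alpha W_{x'}^{\alpha'})^2]$.
Hermitian operators $F,G$ satisfy $\Tr[F^2G^2]-\Tr[(FG)^2]=\frac12\|FG-GF\|_2^2$.
Since $W_0$ and $W_1$ do not commute for $q\ge3$,
\[
\chi(\tfrac14,\tfrac14)<\E\Tr\big[W_x^{1/2}W_{x'}^{1/2}\big]=\zeta .
\]
By continuity, there are $\eta\in(0,\frac14)$ and $\zeta_1<\zeta$ with $\chi(\frac14+\eta,\frac14)\le\zeta_1$ and $\chi(\frac14,\frac14-\eta)\le\zeta_1$.

The quantity $\Tr[(FG)^2]$ is monotone in each of $F,G\ge0$, and $f_t(a)\le(a/t)^\alpha$ for $\alpha\in[0,2]$.
Hence
\[
\E\Tr\big[(f_t(\sA)f_t(\sB))^2\big]\le t^{-2\alpha-2\alpha'}L^{-i(\alpha-\alpha')}\chi(\alpha,\alpha')^k .
\]
Use $(\alpha,\alpha')=(\frac14+\eta,\frac14)$ for $t\ge1$, and $(\frac14,\frac14-\eta)$ for $t<1$.
The integral in \eqref{eq:harm} then has expectation $O(L^{-i\eta}\zeta_1^k)$, uniformly in $i$ and $k$.
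Summing over $i$ gives $O(\zeta_1^k)$. \qed

\section{Proofs of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lemm:lists}}\label{app:lists}

By \eqref{eq:lambda}, the expected number of codewords of level below $-\sqrt n$ is $o(1)$.
We may ignore these codewords, so every member $x$ of $\cL_K(y)$ has $|D_x|=(\omega+o(1))n$.
Each part moves mass from $y$ to nearby words $y'$ and bounds the mass that one word can receive.

(i) Let each pair $(y,x)$ with $x\in\cL_K(y)$ spread a unit mass evenly over the pairs $(y',x)$, where $y'$ arises by flipping a $t$-subset of $D_x$.
Then $x\in\cL_{K-t}(y')$.
Since $\omega>p$, each subset carries mass at most $p^{-t}/\binom nt$ for large $n$.

For a given $y'$, at most one codeword is the only member of $\cL_{K-t}(y')$.
So the mass sent from a given $y$ to words with $N_{K-t}(y')=1$ is at most $p^{-t}$.
If $N_K(y)>2p^{-t}$, at least half of its mass therefore goes to words with $N_{K-t}(y')\ge2$.
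Each pair $(y',x)$ receives mass at most $\binom{n-|D_x|+t}{t}/\binom{|D_x|}{t}=\beta^t+o(1)$.
Hence
\[
\tfrac12\E\big[N_K\mathbf{1}\{N_K>2p^{-t}\}\big]\le\beta^t\,\E\big[N_{K-t}\mathbf{1}\{N_{K-t}\ge2\}\big]+o(1)\le2\beta^te_{K-t}+o(1).
\]
Now apply \eqref{eq:A} and $L=\beta^{1+s}$.

(ii) The function $\Gamma(\delta):=\frac{1-\omega-\delta/2}{\omega-\delta/2}$ is increasing on $[0,2\omega)$, and $\Gamma(\delta_R)=L$.
Fix an integer $h\ge1$.
Consider the words $y$ with $N_K(y)\le h$ whose list contains a pair $x,x'$ at distance $\delta'n<\delta n$.
For each such $y$, choose one such pair.
Let $y$ spread a unit mass evenly over the words $y'$ obtained by flipping $h$ positions of $D_x\cap D_{x'}$.

Then $\{x,x'\}\subset\cL_{K-h}(y')\subset\cL_K(y)$, so $y'$ receives mass through at most $h^2$ pairs.
We have $|D_x\cap D_{x'}|=(\omega-\delta'/2+o(1))n$.
Also, $y'$ agrees with both codewords in $(1-\omega-\delta'/2+o(1))n$ positions.
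Thus each pair delivers mass at most $\Gamma(\delta)^h+o(1)$.
Only words with $N_{K-h}\ge2$ receive mass, and their fraction is at most $e_{K-h}\le AL^{K-h}$.
Together with Markov's inequality for $N_K$, the probability that (ii) fails is at most
\[
\lambda_K/h+h^2AL^K\big(\Gamma(\delta)/L\big)^h+o(1).
\]
Let $n\to\infty$ and then $h\to\infty$.

(iii) Write $S=S(x,x';z)$ and note that $(D_x\cap D_{x'})\setminus D_z=S\setminus D_z$.
Fix $h\ge1$.
Consider the words $y$ with $N_{K+2h}(y)\le L^{2h}$ whose list $\cL_K(y)$ contains a triple with $|S|\ge\gamma n$ and $|S\setminus D_z|<c_0|S|$.
Choose one such triple.
Let $y$ spread a unit mass evenly over the words $y'$ obtained by flipping $h$ positions of $S\cap D_z$.

The triple lies in $\cL_{K+h}(y')\subset\cL_{K+2h}(y)$, so $y'$ receives mass through at most $L^{6h}$ triples.
For large $n$, each triple delivers at most
\[
\binom{|S\setminus D_z|+h}{h}\Big/\binom{|S\cap D_z|}{h}\le(2c_0)^h .
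\]
Hence the probability that (iii) fails is at most $\lambda_{K+2h}L^{-2h}+2^{-h}$.
Let $n\to\infty$ and then $h\to\infty$, using $\beta<L$. \qed

\subsection{Proof of Lemma~\ref{lemm:pair}}\label{app:pair}

Identify a word $x$ with the unit vector $n^{-1/2}((-1)^{x_i})_{i}$.
Distinct members of $F$ have inner product at most $1-2\delta$, and
\begin{equation}\label{eq:S}
4|S(x,x';z)|/n=1+\langle x,x'\rangle-\langle x,z\rangle-\langle x',z\rangle .
\end{equation}
Let $\nu(k)$ be the largest squared norm of the mean of $k$ distinct members of $F$.
It is non-increasing in $k$, by convexity, and $\nu(2)\le1-\delta$.

Put $\eta:=\delta^2/64$.
Take integers $2=k_0<k_1<\dots<k_{\lceil1/\eta\rceil}=:N_*$, each sufficiently large in terms of its predecessor and $\eta$.
Some consecutive terms $k<k'$ satisfy $\nu(k')\ge\nu-\eta$, where $\nu:=\nu(k)$.
Let $G\subset F$ be a set of size $k'$ that attains $\nu(k')$.

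Call $z\in F$ a \emph{neighbour} of $x$ if $\langle x,z\rangle>\sqrt\nu$.
Each word is its own neighbour.
The definition of $\nu$ and the Cauchy--Schwarz inequality give two facts:
\begin{itemize}
\item[(a)] every word has fewer than $k$ neighbours;
\item[(b)] there are no two $k$-subsets of $F$ between which all inner products exceed $\nu$.
\end{itemize}
Let $G^+$ be the set of neighbours of members of $G$, so that $|G^+|\le kk'$.
The K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST54} states that a $K_{k,k}$-free bipartite graph with at most $N$ vertices on each side has $O_k(N^{2-1/k})$ edges.
By (b), only $O_k\big((k')^{2-1/k}\big)$ pairs in $G^+\times G$ have inner product above $\nu$.

Call $(x,x')\in G\times G$ \emph{bad} if a neighbour of one of the two words has inner product above $\nu$ with the other.
By (a), the fraction of bad pairs is $O_k\big((k')^{-1/k}\big)$.
This is at most $\eta$ when $k'$ is large enough.
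A pair that is not bad has $\langle x,x'\rangle\le\nu<1$, and in particular $x\ne x'$.

For a uniform pair in $G\times G$, we have $\E\langle x,x'\rangle\ge\nu-\eta$ and $\E(\langle x,x'\rangle-\nu)_+\le\eta$.
Hence $\E(\nu-\langle x,x'\rangle)_+\le2\eta$.
So at most a quarter of the pairs have $\langle x,x'\rangle<\nu-8\eta$.
At least half of the pairs have even distance.
Since $\eta<1/4$, some pair at even distance is not bad and has $\langle x,x'\rangle\ge\nu-8\eta$.

Let $z$ be any other member of $F$.
If $z$ is a neighbour of $x$ or of $x'$, then $\langle x,z\rangle+\langle x',z\rangle\le1-2\delta+\nu$.
Otherwise the sum is at most $2\sqrt\nu=1+\nu-(1-\sqrt\nu)^2$.
In both cases it is at most $1+\nu-\delta^2/4$.
By \eqref{eq:S}, $4|S(x,x';z)|/n\ge\delta^2/4-8\eta=\delta^2/8$. \qed

\subsection{Proof of Lemma~\ref{lemm:det}}\label{app:det}

Let $\Lambda_n(t)$ be the minimum of $\Tr\log(\Id+\rho/t)$ over the output states of $\cD^{\otimes n}$, with $\Lambda_0(t)=\log(1+1/t)$.
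It suffices to prove
\begin{equation}\label{eq:rec}
\Lambda_n(t)\ge\Lambda_{n-1}\big(t/(1-p)\big)+\Lambda_{n-1}(t/p).
\end{equation}
Write $\rho=(\cD\otimes\mathrm{id})(\sigma)$, where the last $n-1$ qubits of $\sigma$ have already passed through $\cD$.
By covariance, we may assume that the Bloch vector of the first qubit of $\sigma$ lies on the $Y$-axis.

We use King's reduction to dephasing channels \cite{Kin03}.
Let $\Phi_Z(\cdot)=(1-p)(\cdot)+pZ(\cdot)Z$, and define $\Phi_X$ likewise.
The channel $\cD$ equals $\frac12(\Phi_X+\Phi_Z)$ followed by a conjugation with $Y$ that is applied with a suitable probability.
By concavity and unitary invariance, it suffices to bound $\Tr\log(\Id+\rho/t)$ with $\Phi_X$ or $\Phi_Z$ in place of $\cD$.
The two cases are alike, and we treat $\Phi_Z$.

Write the blocks of $\sigma$ in the $Z$-basis as $\sigma_{ab}=U_a^\dagger U_b$.
Each $2\sigma_{aa}$ is an output state of $\cD^{\otimes(n-1)}$.
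Let $U:=U_0\oplus U_1$, $P:=|+\rangle\langle+|\otimes\Id$, and $K_u:=uP+2p(\Id-P)$.
Then $(\Phi_Z\otimes\mathrm{id})(\sigma)=U^\dagger K_{2-2p}U$.
Put $Q:=UU^\dagger/t$ and $g(u):=\log\det(\Id+Q^{1/2}K_uQ^{1/2})$.
The quantity to be bounded is $g(2-2p)$.

For $u\ge2p$, we have $K_u\le u\Id$.
Since $Q$ is block diagonal,
\[
g'(u)=\Tr\big[PQ^{1/2}(\Id+Q^{1/2}K_uQ^{1/2})^{-1}Q^{1/2}\big]\ge\Tr\big[PQ(\Id+uQ)^{-1}\big]=\tfrac12\Tr\big[Q(\Id+uQ)^{-1}\big].
\]
Integration from $2p$ to $2-2p$ gives
\[
g(2-2p)\ge\tfrac12\Tr\log\big(\Id+(2-2p)Q\big)+\tfrac12\Tr\log(\Id+2pQ).
\]
The two blocks of $Q$ have the same non-zero eigenvalues as $\sigma_{00}/t$ and $\sigma_{11}/t$.
This proves \eqref{eq:rec}. \qed

\subsection{Proof of Lemma~\ref{lemm:trunc}}\label{app:trunc}

Let $F:=\log(\Id+\rho/t)$, and let $\mathcal{E}_i$ replace the $i$-th qubit by $\Id/2$.
This map is the Hilbert--Schmidt projection onto the operators that act trivially on that qubit.
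Since $\rho$ is an output state, $2p\,\mathcal{E}_i(\rho)\le\rho$.
Since $\mathcal{E}_i$ is an average of four Pauli conjugations, $\rho\le4\,\mathcal{E}_i(\rho)$.

Put $U:=2p\,\mathcal{E}_i(\rho)/t$.
Operator monotonicity of the logarithm gives
\[
0\le F-\log(\Id+U)\le\log(\Id+2U/p)-\log(\Id+U)\le(2/p)\min\{U,1\}.
\]
As $U\le\rho/t$, we have $\Tr\min\{U,1\}\le T$.
Therefore
\[
\|F-\mathcal{E}_i(F)\|_2^2\le\|F-\log(\Id+U)\|_2^2\le4T/p^2 .
\]

Expand $F$ in the Pauli basis.
Choose $\eta=\eta(R)>0$ so that at most $\mathrm{e}^{nR/2}$ Pauli strings have weight at most $\eta n$.
In $\sum_i\|F-\mathcal{E}_i(F)\|_2^2$, each component is counted as many times as its weight.
So the components of weight above $\eta n$ contribute at most $4T/(p^2\eta)$ to $\|F\|_2^2$.
Every other component contributes at most $2^{-n}(\Tr F)^2$, because $F\ge0$.
Using $\log(1+x)\le\min\{x,1\}+\log^2(1+x)$, we get
\[
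\Tr F\le T+\frac{4T}{p^2\eta}+\mathrm{e}^{nR/2}2^{-n}(\Tr F)^2 .
\]
Finally, $\Tr F\le\big(1+\log(1+p^{-n})\big)T=O(n2^n\mathrm{e}^{-nR})$.
So the last term is at most $\frac12\Tr F$ for large $n$.
The claim holds with $B=2+8/(p^2\eta)$. \qed

\end{document}
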